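\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Growth rates under $k$-wise independence]{On the possible growth rates in Khintchine type inequalities for $k$-wise independent random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a Banach space $X$, let $C_X(N,k)$ be the best constant in the type $2$ inequality for sums of $N$ centred, $k$-wise independent random vectors in $X$. We determine which functions of $N$ and $k$ arise in this way, up to constant factors if $X$ has type $2$ and up to factors depending on $k$ in general. Apart from three monotonicity conditions, the only restriction is that boundedness for $k=3$ forces boundedness for $k=2$. Every permitted function occurs in a uniformly convex space. In particular, for each $k\ge2$ there is a uniformly convex space in which the strong law of large numbers holds for all uniformly bounded, centred, $(k+1)$-wise independent sequences, while even the weak law fails for a $k$-wise independent one. When $k\geq3$, the constant $C_X(N,k+1)$ of this space is bounded in $N$.

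\medskip
\noindent 2020 Classification: 46B09, 60B12, 60E15
\end{abstract}

\maketitle

\section{Introduction}

By Khintchine's inequality, a sum $\sum a_i\eps_i$ of independent random signs has $L_p$ norm at most $C(p)\|a\|_2$. Its counterpart for random vectors $V_i$ in a Banach space $X$ is
\begin{equation}\label{khin}
\Big(\EE\Big\|\sum_{i=1}^NV_i\Big\|^2\Big)^{1/2}\le C\Big(\sum_{i=1}^N\EE\|V_i\|^2\Big)^{1/2}.
\end{equation}
We write $T_2(X)$ for the least $C$ such that \eqref{khin} holds for all $N$ and all independent centred $V_i\in L_2(X)$. It is finite exactly when $X$ has Rademacher type $2$ \cite{HP}. This paper is about what happens to \eqref{khin} under limited independence.

\begin{definition}
A family of random vectors is \emph{$k$-wise independent} if each subfamily with at most $k$ members is independent. For $k\ge2$, we let $C_X(N,k)$ be the least $C$ such that \eqref{khin} holds for all centred, $k$-wise independent $V_1,\dots,V_N\in L_2(X)$.
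\end{definition}

Pass and Spektor \cite{PS} asked whether the scalar Khintchine constant stays bounded in $N$ for $k$-wise independent signs, and how fast it grows otherwise. For $k=2,3$, $p\geq2$ and even $N$ they found the lower bound $N^{1/2-1/p}$, and they raised the question of what changes for $k\ge4$. In \cite{PS2} they obtained an upper bound of order $N^{1/2-k/2p}$ for even $k\le p$. We consider the corresponding questions for \eqref{khin}:
\begin{enumerate}
\item[1.] At which order $k$ can $C_X(N,k)$ first become bounded in $N$?
\item[2.] Which growth rates occur, and how are the rates for different $k$ related?
\end{enumerate}

The closest earlier work that we know is that of Neri \cite{N}, who introduced the \emph{pairwise type} of a Banach space. He showed that $C_X(N,2)$ is bounded only when $X$ is isomorphic to a Hilbert space. He also computed the pairwise type of $\ell_q$, and proved that complex interpolation with a Hilbert space produces nontrivial pairwise type.

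These questions are closely tied to the law of large numbers. By Beck's theorem \cite{B}, uniformly bounded, centred, independent sequences obey the strong law in every uniformly convex space. For identically distributed integrable sequences pairwise independence is enough, by Etemadi's theorem \cite{Et}, and this remains true in every separable Banach space (see \cite[Remark 1.14]{N}).

Some restrictions on $C_X(N,k)$ are easy to find; see Lemma \ref{elem}. They are most conveniently expressed in terms of $t=N/k$.

\begin{definition}\label{adm}
A function $\psi(t,k)$ of integers $t\ge1$ and $k\ge2$, with $\psi(1,k)=1$, is \emph{admissible} if
\begin{enumerate}
\item[(A1)] $\psi(t,k)$ is nondecreasing in $t$, and $\psi(t,k)/\sqrt t$ is nonincreasing in $t$;
\item[(A2)] $\psi(t,k)$ is nonincreasing in $k$;
\item[(A3)] $\psi(t,3)\to\infty$ as $t\to\infty$.
\end{enumerate}
\end{definition}

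Condition (A3) only excludes the spaces isomorphic to a Hilbert space, for which $C_X$ is bounded. We prove that there are no further restrictions. For every admissible $\psi$ there is a uniformly convex space of type $2$ in which $C_X(tk,k)$ equals $\psi(t,k)$ up to absolute constants, simultaneously for all $t$ and $k$ (Theorem \ref{main}).

Thus every order of independence matters, odd or even. For any $k\ge3$, the constant can drop from the order $\sqrt N$ of the triangle inequality to a bounded quantity in the single step from $k$ to $k+1$. For every $k\geq2$, the class of spaces in which Beck's theorem holds under $k$-wise independence is strictly smaller than the class for $k+1$ (Corollary \ref{lln}). It is essential here that the $V_i$ are general random vectors. For sums $\sum\eps_ix_i$ with fixed $x_i$, the different orders of independence are tied to one another (Proposition \ref{signs}).

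The construction starts from a $k$-wise independent law that puts half of its mass on a locally sparse set of words. We build a norm that detects when many points lie on one word, and we show that $(k+1)$-wise independent vectors cannot exploit this. The norm comes from a quasi-linear map, as in the twisted sums of \cite{ELP,KP}. The map is glued from local linear maps at bounded distance from each other, which is reminiscent of the change of root in the uniformly bounded representations of \cite{PSz}. Locally sparse structures, namely expanders of large girth, were recently used in \cite{Sph} to construct a superreflexive space for a different purpose.

Throughout, Banach spaces are real and nonzero, and $a\lesssim b$ means that $a\le Cb$ for an absolute constant $C$. A space is \emph{$D$-Euclidean} if its Banach--Mazur distance to a Hilbert space is at most $D$.

\section{Estimates on $C_X(N,k)$}

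The next theorem answers both questions from the introduction.

\begin{theorem}\label{main}
{\rm (i)} Let $\psi$ be admissible. There is a separable, uniformly convex Banach space $X$ with $T_2(X)\lesssim1$ such that
\[
\psi(t,k)\lesssim C_X(tk,k)\lesssim\psi(t,k)\qquad\text{for all }t\ge1,\ k\ge2.
\]
Given a sequence $\omega(n)\ge1$ tending to infinity, we can also arrange that
\begin{equation}\label{ons}
\Big\|\sum_{i=1}^n\phi_ix_i\Big\|_{L_2(X)}\lesssim\omega(n)\Big(\sum_{i=1}^n\|x_i\|^2\Big)^{1/2}
\end{equation}
for all orthonormal systems $\phi_1,\dots,\phi_n$ and all $x_1,\dots,x_n\in X$.

{\rm (ii)} Conversely, suppose that $X$ is not isomorphic to a Hilbert space. There is an admissible $\psi$ with $\psi(t,k)\le C_X(tk,k)\le\sqrt k\,\psi(t,k)$ for all $t,k$. If $X$ has type $2$, there is an admissible $\psi$ with $\psi(t,k)\le C_X(tk,k)\le\sqrt2\,T_2(X)^2\psi(t,k)$ for all $t,k$.
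\end{theorem}

We begin with the necessary conditions.

\begin{lemma}\label{elem}
Let $X$ be a Banach space.
\begin{enumerate}
\item[(a)] $C_X(1,k)=1$. The constant $C_X(N,k)$ is nondecreasing in $N$ and nonincreasing in $k$, and $C_X(N,k)/\sqrt N$ is nonincreasing in $N$.
\item[(b)] If $2\le j\le k$, then $C_X(tk,k)\le\sqrt2\,T_2(X)\,C_X(tj,j)$.
\item[(c)] If $C_X(N,3)$ is bounded, then $X$ is isomorphic to a Hilbert space.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) only the last claim needs proof. If $A$ is a uniformly random $n$-element subset of $\{1,\dots,N\}$, then $\sum_{i\le N}V_i=\frac Nn\EE_A\sum_{i\in A}V_i$. Applying \eqref{khin} for each $A$, and then Jensen's inequality, gives $C_X(N,k)\le\sqrt{N/n}\,C_X(n,k)$.

For (b), put $m=\lfloor k/j\rfloor$, so that $jm\le k\le2jm$. Split $tk$ vectors that are $k$-wise independent into at most $2tj$ groups of size at most $m$. The group sums are $j$-wise independent, and each group is independent. Hence $C_X(tk,k)\le T_2(X)C_X(2tj,j)$, and (a) applies.

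For (c), let $w_1,\dots,w_N$ be all the Walsh functions on $\{-1,1\}^d$, where $N=2^d$, and let $\eps$ be a further independent sign. The signs $\eps w_i$ are $3$-wise independent. So $\EE\|\sum w_ix_i\|^2\le C^2\sum\|x_i\|^2$, with $C$ independent of $d$. The normalized Walsh matrix is its own inverse, so also $\sum\|x_i\|^2\le C^2\EE\|\sum w_ix_i\|^2$. Restricting to the coordinate functions, we see that $X$ has type $2$ and cotype $2$. By Kwapie\'n's theorem \cite{Kw}, it is isomorphic to a Hilbert space.
\end{proof}

The space in Theorem \ref{main} is assembled from the following pieces, which are constructed in Sections \ref{sparse}--\ref{positive}.

\begin{proposition}\label{block}
Let $k,t\ge2$ and $n_0\ge t$ be integers, let $N=tk$, and let $0<\gamma\le1$. There is a finite dimensional normed space $E$ with the following properties, where $c,C>0$ are absolute constants.
\begin{enumerate}
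\item[(a)] There are centred, $k$-wise independent $V_1,\dots,V_N$ in $E$ with $\|V_i\|\le2$ and $\PP\big(\|\sum V_i\|\ge c\gamma N/\sqrt k\big)\ge1/2$.
\item[(b)] $E$ is $(1+\gamma\sqrt t)$-Euclidean, and its subspaces of dimension at most $n_0$ are $C$-Euclidean.
\item[(c)] $C_E(n,2)\lesssim1+\gamma\sqrt{\min(n,t)}$ for all $n$.
\item[(d)] $C_E(n,k+1)\lesssim1$ for $n\le n_0$, and $C_E(n,\max(k+1,4))\lesssim1$ for all $n$. In particular, $T_2(E)\lesssim1$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Part (ii) follows from Lemma \ref{elem}. For the first claim take $\psi(t,k)=C_X(t,k)$. For the second take
\[
\psi(t,k)=\min_{2\le j\le k}\frac{C_X(tj,j)}{C_X(j,j)},
\]
and note that $1\le C_X(j,j)\le T_2(X)$.

For (i), we may assume that $\omega(n)\le\sqrt{\log(en)}$. For $t,k\ge2$, let $E_{t,k}$ be the space of Proposition \ref{block} with $\gamma=\psi(t,k)/\sqrt t$, where $n_0\geq t$ is so large that
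\[
\omega(n)\ge\sqrt t\ \text{ for }n>n_0,\qquad \psi(u,3)\ge\sqrt t\ \text{ for }3u>n_0 .
\]
Let $X$ be the $\ell_2$-sum of all the $E_{t,k}$. The best constant in \eqref{khin} or \eqref{ons} for an $\ell_2$-sum is the supremum of the best constants for the summands. So $T_2(X)\lesssim1$, and property (a) gives $C_X(tk,k)\gtrsim\gamma\sqrt t=\psi(t,k)$. For $t=1$ this lower bound is trivial.

For the upper bound, we must show that $C_E(uj,j)\lesssim\psi(u,j)$ for each summand $E=E_{t,k}$ and all $u\geq1$, $j\geq2$. If $j\le k$, then Lemma \ref{elem}(b), property (c), (A1) and (A2) give
\[
C_E(uj,j)\lesssim C_E(2u,2)\lesssim1+\psi(t,k)\min\big(1,\sqrt{u/t}\big)\lesssim\psi(u,k)\le\psi(u,j).
\]
If $j>k$, then $C_E(uj,j)\lesssim1$ by (d), unless $k=2$, $j=3$ and $3u>n_0$. In that case (b) gives $C_E(3u,3)\le2\sqrt t\le2\psi(u,3)$.

The two parts of (b) give \eqref{ons}, for $n>n_0$ and for $n\le n_0$ respectively. In fact they give it for all functions $\phi_i$ satisfying $\|\sum a_i\phi_i\|_{L_2}\le\|a\|_2$ for every $a\in\R^n$.

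We deduce that $X$ is superreflexive by a known argument with the Hilbert matrix (cf.\ \cite{Pi2}). If it were not, James's theorem \cite{J} would give, for every $n$, vectors $x_1,\dots,x_n$ and functionals $x^*_1,\dots,x_n^*$ of norm at most $1$ with $x_j^*(x_i)=\frac12\one_{\{j\le i\}}$. The matrix with entries $h_{ji}=1/(i-j)$ for $i\neq j$, and zero diagonal, has norm at most $\pi$ on $\ell_2^n$. Hence
\[
n\log n\lesssim\sum_jx_j^*\Big(\sum_ih_{ji}x_i\Big)\lesssim n\,\omega(n),
\]
which is false for large $n$. By Enflo's theorem \cite{En}, $X$ therefore has an equivalent uniformly convex norm $|\cdot|\le\|\cdot\|$. The norm $(\|x\|^2+|x|^2)^{1/2}$ is also uniformly convex, and passing to it changes our estimates by a factor of at most $\sqrt2$.
\end{proof}

\begin{corollary}\label{lln}
For every $k\ge2$ there is a uniformly convex space $X_k$ of type $2$ with the following properties.
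\begin{enumerate}
\item[(a)] Every uniformly bounded, centred, $(k+1)$-wise independent sequence in $X_k$ satisfies $\frac1n\sum_{i\le n}V_i\to0$ almost surely. If $k\ge3$, then moreover $C_{X_k}(N,k+1)\lesssim1$ for all $N$.
\item[(b)] There are $c_k>0$ and a uniformly bounded, centred, $k$-wise independent sequence in $X_k$ such that $\PP\big(\|\frac1n\sum_{i\le n}V_i\|\ge c_k\big)\ge1/2$ for all $n\ge2k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\psi(t,j)=\sqrt t$ for $j\le k$. For $j>k$, let $\psi(t,j)=1$ if $k\ge3$ and $\psi(t,j)=t^{1/6}$ if $k=2$. Let $X_k$ be the space constructed above.

For a sequence as in (a), $\EE\|\frac1n\sum_{i\le n}V_i\|^2=O(n^{-2/3})$. This is summable along the squares, so the averages tend to $0$ almost surely along the squares. Uniform boundedness takes care of the remaining $n$.

For (b), take the families of Proposition \ref{block}(a) in $E_{2,k},E_{4,k},E_{8,k},\dots$, where now $\gamma=1$. Make the families independent of one another and list them consecutively. The resulting sequence is $k$-wise independent. The last family completed by time $n$ has more than $n/4$ members, and we project onto its summand.
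\end{proof}

\section{A sparse $k$-wise independent law}\label{sparse}

Fix $N>k\ge2$. Write $[m]=\{1,\dots,m\}$ and $I=[N]\times[m]$. We identify a \emph{word} $w\in[m]^N$ with its graph $\{(i,w(i)):i\le N\}$, which is an $N$-element subset of $I$.

\begin{lemma}\label{code}
For every integer $M$ there are $m\ge2$ and $J\subset[m]^N$ such that:
\begin{enumerate}
\item[(a)] some random word, whose letters are uniform and $k$-wise independent, lies in $J$ with probability at least $1/2$;
\item[(b)] any $r\le M$ distinct words of $J$ cover at least $(N-k-\frac12)r$ points of $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put each word in $J$ independently with probability $m^{k+1/2-N}$, and let $m\to\infty$. There are $O(m^v)$ families of $r\leq M$ words that cover exactly $v$ points. The expected number of them contained in $J$ is $O(m^{v-(N-k-1/2)r})$. So (b) holds with probability tending to $1$.

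The number of words of $J$ with $k$ prescribed letters in $k$ prescribed positions is binomial with mean $\sqrt m$. By Chernoff's bound, with probability tending to $1$ all $\binom Nkm^k$ of these numbers are $(1+O(m^{-1/8}))\sqrt m$. Fix a set $J$ with both properties.

It remains to make the independence exact, which we do by mixing, as in \cite{AGM}. Give $[m]^N$ the uniform measure, and let $\EE_K$ be the conditional expectation given the letters in positions $K\subset[N]$. The density $g$ of the uniform law on $J$ satisfies $\|\EE_Kg-1\|_\infty=o(1)$ for $|K|\le k$. Let
\[
h=\sum_{1\le|K|\le k}\ \sum_{K'\subset K}(-1)^{|K\setminus K'|}\,\EE_{K'}g
\]
be the sum of its Hoeffding components of orders $1$ to $k$. Then $\|h\|_\infty=o(1)$, and $\EE_Kh=\EE_Kg-1$ for $|K|\le k$. For large $m$, the function $\frac12g+\frac12(1-h)$ is therefore a probability density with uniform $k$-fold marginals, and it gives mass at least $1/2$ to $J$.
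\end{proof}

From now on $J$ is as in Lemma \ref{code}. We call $S\subset I$ \emph{small} if $|S|<M/2$. A word $w\in J$ is \emph{rich} for $S$ if $|w\cap S|>k$, and $S$ is \emph{closed} if it contains every word that is rich for it. Part (b) below is a closure argument of the kind used for sparse random graphs in \cite{SS}.

\begin{lemma}\label{comb}
Let $S$ be small.
\begin{enumerate}
\item[(a)] At most $2|S|$ words are rich for $S$.
\item[(b)] $S$ is contained in a closed set with at most $(2N+1)|S|$ points.
\item[(c)] There are pairwise disjoint sets $w_S\subset w\cap S$, $w\in J$, such that $|(w\cap S)\setminus w_S|\le k+1$, and such that $w_S=\emptyset$ unless $w$ is rich for $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
A family $R\subset J$ covers at most $\sum_{w\in R}(N-|w\cap S|)$ points outside $S$. If $|R|\le M$, Lemma \ref{code}(b) thus gives
\begin{equation}\label{hall}
\Big|\bigcup_{w\in R}(w\cap S)\Big|\ge\sum_{w\in R}\Big(|w\cap S|-k-\frac12\Big).
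\end{equation}
A family of $2|S|+1$ rich words would violate \eqref{hall}, which proves (a). Hence \eqref{hall} holds for every family of rich words. By Hall's marriage theorem, we can assign to each rich $w$ a set of $|w\cap S|-k-1$ points of $w\cap S$, using no point twice. This proves (c).

For (b), start from $S$. As long as the current set is not closed, add to it a rich word that it does not yet contain. After $r\le M$ steps the set has at most $|S|+(N-k-1)r$ points, and at least $(N-k-\frac12)r$ points. So the process stops after at most $2|S|$ steps.
\end{proof}

For each small $S$, fix sets $w_S$ as in (c). For $x\in\R^I$ supported in $S$, define
\[
L_Sx=\Big(\frac1{\sqrt k}\sum_{a\in w_S}x_a\Big)_{w\in J}\in\R^J .
\]
These linear maps have large norms, but they stay close to one another.

\begin{lemma}\label{local}
Let $S,S'$ be small, let $x$ be supported in $S$, and let $q\ge2$. Then
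\begin{gather}
\|L_Sx\|_2\le\sqrt{N/k}\,\|x\|_2,\qquad\|L_Sx\|_q\le N\|x\|_q;\label{L1}\\
\|L_Sx-L_{S'}x\|_q\le3\|x\|_2\quad\text{if $x$ is also supported in $S'$};\label{L2}\\
\|L_S(\one_Ax)\|_q\le\|L_Sx\|_q+\|x\|_2\quad\text{if $A$ is closed}.\label{L3}
\end{gather}
\end{lemma}

\begin{proof}
By H\"older's inequality, summation over disjoint sets of size at most $d$ is an operator of norm at most $d^{1-1/q}$ on $\ell_q$. This gives \eqref{L1}.

In \eqref{L2}, the vector $\sqrt k(L_Sx-L_{S'}x)$ is the difference of the sums of $x$ over the sets $(w_S\setminus w_{S'})\cap S'$ and over the sets $(w_{S'}\setminus w_S)\cap S$. Each of these two families consists of disjoint sets of size at most $k+1$. So even the $\ell_2$ norm of $L_Sx-L_{S'}x$ is at most $2\sqrt{(k+1)/k}\,\|x\|_2$.

In \eqref{L3}, the vectors $L_S(\one_Ax)$ and $L_Sx$ agree at the words $w\subset A$. All other words have $|w\cap A|\le k$, so the remaining coordinates of $L_S(\one_Ax)$ have $\ell_2$ norm at most $\|x\|_2$.
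\end{proof}

The next lemma is the point at which $k+1$ differs from $k$. Its conclusion fails for the $N$ points of the $k$-wise independent word in Lemma \ref{code}(a).

\begin{lemma}\label{link}
Let $s,\Lambda\ge1$ and $\eta>0$. The following holds if $\delta>0$ is small enough and $M$ is large enough, in terms of $N,s,\Lambda,\eta$ only. Let $B_1,\dots,B_n$ be $(k+1)$-wise independent random subsets of $I$, each of size at most $s$, with
\[
\sum_l\PP(B_l\ne\emptyset)\le\Lambda,\qquad\sum_l\PP(a\in B_l)\le\Lambda\delta\quad\text{for all }a\in I.
\]
Then, with probability at least $1-\eta$, every word that is rich for $\bigcup_lB_l$ meets $B_l$ for only one index $l$.
\end{lemma}

\begin{proof}
Call a family of sets \emph{linked} if some word of $J$ meets each of them and is rich for their union. Suppose that a rich word meets two of the $B_l$. Pick $k+1$ of its points in $\bigcup B_l$, and for each point an index $l$ such that $B_l$ contains it. If this produces only one index, add a second one whose set meets the word. We obtain a linked subfamily with $j$ members, for some $2\le j\le k+1$.

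Let $\mu$ be the probability measure on subsets of $I$ with $\mu(B)=\Lambda^{-1}\sum_l\PP(B_l=B)$ for $B\ne\emptyset$. Let $\beta_j$ be the probability that $j$ independent samples from $\mu$ are linked. By $(k+1)$-wise independence, the conclusion fails with probability at most $\sum_{j=2}^{k+1}\Lambda^j\beta_j$.

To estimate $\beta_j$, take $r>k$ independent samples from $\mu$. A sample contains a given point with probability at most $\delta$, so the samples are pairwise disjoint except with probability $r^2s\delta$. If $M>2rs$, at most $2rs$ words are rich for their union. When the samples are disjoint, each such word meets at most $N$ of them, and so accounts for at most $2^N$ linked subfamilies. Taking the expected number of linked subfamilies with $j$ members, we find
\[
\beta_j\le r^2s\delta+2^{N+1}rs\Big/\binom rj .
\]
Since $j\ge2$, it suffices to choose first $r$ large, and then $\delta$ small and $M>2rs$.
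\end{proof}

\section{Construction of the space $E$}\label{construction}

We first record two facts about \eqref{khin}.

\begin{lemma}\label{trunc}
Let $j\geq2$. Suppose that $\|\sum V_l\|_{L_2(X)}\le K$ for all centred, $j$-wise independent $V_1,\dots,V_n$ with $\|V_l\|\le1$ and $\sum\EE\|V_l\|^2\le1$. Then $C_X(n,j)\le2K+3$.
\end{lemma}

\begin{proof}
Let $\sum\EE\|V_l\|^2=1$, and put $V_l'=V_l\one_{\{\|V_l\|>1\}}$ and $V_l''=V_l-V_l'$. The variable $\sum\|V'_l\|$ has mean at most $1$ and, by pairwise independence, variance at most $1$. So $\|\sum(V_l'-\EE V_l')\|_{L_2(X)}\le\sqrt2+1$. The hypothesis applies to the vectors $\frac12(V_l''-\EE V_l'')$.
\end{proof}

\begin{lemma}\label{lq}
Let $0<\theta\le1$ and $\frac1q=\frac{1-\theta}2+\frac\theta4$. Then $C_{\ell_q}(n,2)\le(2\sqrt n)^\theta$ and $C_{\ell_q}(n,4)\lesssim1$.
\end{lemma}

\begin{proof}
Let $V_l$ be bounded, centred and $4$-wise independent in $\ell_4$, and put $\sigma_a^2=\sum_l\EE V_l(a)^2$. Expanding the fourth power gives
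\begin{equation}\label{four}
\EE\Big\|\sum_lV_l\Big\|_4^4\le3\sum_a\sigma_a^4+\sum_l\EE\|V_l\|_4^4 .
\end{equation}
By Minkowski's inequality, $(\sum_a\sigma_a^4)^{1/2}\le\sum_l\EE\|V_l\|_4^2$. So $C_{\ell_4}(n,4)\lesssim1$ by Lemma \ref{trunc}.

Now fix pairwise independent $V_1,\dots,V_n$, and consider the linear map
\[
(g_l)_{l\le n}\mapsto\sum_l\big(g_l(V_l)-\EE g_l(V_l)\big).
\]
We view it as a map between $L_2$ spaces with values in complex $\ell_r$, the first taken over the disjoint union of the laws of the $V_l$. For $r=2$ it is a contraction. For $r=4$ its norm is at most $2\sqrt n$, and at most an absolute constant if the $V_l$ are $4$-wise independent. Both claims follow from the Riesz--Thorin theorem for mixed norms \cite{BP}.
\end{proof}

Let $k,t,n_0,\gamma$ and $N=tk$ be as in Proposition \ref{block}. We choose the remaining parameters in the following order.
\begin{itemize}
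\item Choose $\theta\in(0,1]$ with $(2\sqrt{n_0})^\theta\le2$, and let $q>2$ be as in Lemma \ref{lq}.
\item Choose an integer $s$ with $s^{1/2-1/q}\ge N$.
\item Choose $\tau>0$ with $N\tau\sqrt{n_0}\le1$ and $N(7\tau^2)^{\theta/4}\le1$. Put $\Lambda=\tau^{-2}$ and $\eta=(N\Lambda)^{-6}$.
\item Choose $\delta\le\tau^2/(N^2s)$ and $M$ as in Lemma \ref{link}, with $M$ so large that all sets of size at most $s\big(1+N^2+n_0+(2N+1)/\delta+\Lambda/\eta\big)$ are small.
\item Finally, choose $m$ and $J$ by Lemma \ref{code}.
\end{itemize}
With these choices, every set $S$ for which $L_S$ appears below is small.

For $x\in\R^I$, let $Px$ be obtained by keeping the $s$ coordinates of largest modulus and setting the others to zero. Ties are broken by a fixed ordering of $I$. We have $\|x-Px\|_\infty\le s^{-1/2}\|x\|_2$, and so
\begin{equation}\label{tail}
N\|x-Px\|_q\le N\|x-Px\|_\infty^{1-2/q}\|x\|_2^{2/q}\le\|x\|_2 .
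\end{equation}
Define
\[
\Omega x=L_{\supp Px}(Px).
\]
This map is Borel, and $\Omega(\lambda x)=\lambda\Omega x$ for $\lambda\in\R$. By \eqref{L1},
\begin{equation}\label{crude}
\|\Omega x\|_q\le\sqrt t\,\|x\|_2,\qquad\|\Omega x\|_q\le N\|x\|_q .
\end{equation}
Suppose that $y$ is supported in $S$ and that $S'=S\cup\supp Px$ is small. We use \eqref{L2} to replace $\Omega x$ by $L_{S'}Px$ and $L_Sy$ by $L_{S'}y$. Then \eqref{L1} and \eqref{tail} give
\begin{equation}\label{approx}
\|\Omega x-L_Sy\|_q\le4\|x\|_2+3\|y\|_2+N\|x-y\|_q .
\end{equation}

\begin{lemma}\label{quasi}
For every integrable random vector $V$ in $\R^I$,
\[
\|\Omega(\EE V)-\EE\,\Omega V\|_q\le12\,\EE\|V\|_2 .
\]
In particular, $\|\Omega(\sum x_l)-\sum\Omega x_l\|_q\le12\sum\|x_l\|_2$ for all finite sums.
\end{lemma}

\begin{proof}
We use Maurey's empirical method \cite{Pi1}. By homogeneity, and after reweighting the probability measure by $\|V\|_2$, we may assume that $\|V\|_2=1$. Take $n=N^2$ independent copies $V_b$ of $V$, and put
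\[
x=\EE V,\qquad\bar x=\frac1n\sum_bV_b,\qquad y=\frac1n\sum_bPV_b,\qquad S=\bigcup_b\supp PV_b .
\]
By \eqref{approx} and \eqref{tail}, $\|\Omega x-L_Sy\|_q\le8+N\|x-\bar x\|_2$. By \eqref{L2}, $\|L_Sy-\frac1n\sum\Omega V_b\|_q\le3$. Since $\EE\|x-\bar x\|_2\le1/N$, the claim follows on taking expectations.
\end{proof}

Let $E$ be $\R^I$ with the norm
\[
\|x\|=\inf\Big\{\sum_l\big(\|x_l\|_2+\gamma\|\Omega x_l\|_q\big):x=\sum_lx_l\Big\},
\]
where the sums are finite. By Lemma \ref{quasi},
\begin{equation}\label{norm}
\|x\|_2\le\|x\|\le\|x\|_2+\gamma\|\Omega x\|_q\le13\|x\| .
\end{equation}

\begin{proof}[Proof of Proposition \ref{block}(a)--(c)]
(a) No word is rich for a single point, so the coordinate vectors satisfy $\Omega e_a=0$ and $\|e_a\|=1$. For a word $w$, put $f_w(x)=\sum_{a\in w}x_a$. If $w\in J$, then Lemma \ref{comb}(c), \eqref{tail} and \eqref{norm} give
\[
|f_w(x)|\le\sqrt k\,\|\Omega x\|_q+\sqrt{k+1}\,\|x\|_2+N\|x-Px\|_q\lesssim\frac{\sqrt k}\gamma\|x\| .
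\]
Let $w$ be the random word of Lemma \ref{code}(a), and let $V_i=e_{(i,w(i))}-\EE e_{(i,w(i))}$. Then $f_w(\sum V_i)=N(1-1/m)\ge N/2$, and $w\in J$ with probability at least $1/2$.

(b) The first claim follows from \eqref{crude} and \eqref{norm}. Let $F\subset E$ have dimension at most $n_0$, and let $Q$ be the orthogonal projection onto $F$. The set $S=\{a:\|Qe_a\|_2^2>1/s\}$ has at most $n_0s$ points. For $x\in F$ we have $\|x-\one_Sx\|_\infty\le s^{-1/2}\|x\|_2$, and hence $N\|x-\one_Sx\|_q\le\|x\|_2$. By \eqref{approx} and \eqref{norm}, the norm on $F$ is equivalent, up to absolute constants, to
\[
\|x\|_2+\gamma\|L_S(\one_Sx)\|_q .
\]
By Lewis's theorem \cite{L}, every $d$-dimensional subspace of $\ell_q$ is $d^{1/2-1/q}$-Euclidean. As $n_0^{1/2-1/q}=n_0^{\theta/4}\le2$, the claim follows.

(c) For $n\ge t$ this follows from (b). Let $n\le t$, let $V_1,\dots,V_n$ be centred and pairwise independent, and assume that $\sum\EE\|V_l\|^2=1$. Then $\|\sum V_l\|_{L_2(\ell_2)}\le1$. Both parts of Lemma \ref{quasi} together give
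\[
\gamma\Big\|\Omega\Big(\sum_lV_l\Big)\Big\|_q\le\gamma\Big\|\sum_l(\Omega V_l-\EE\,\Omega V_l)\Big\|_q+12\gamma\sum_l\big(\|V_l\|_2+\EE\|V_l\|_2\big).
\]
The first term on the right has $L_2$ norm $\lesssim1$, by \eqref{norm} and because $C_{\ell_q}(n_0,2)\le2$. The second has $L_2$ norm at most $24\gamma\sqrt n$.
\end{proof}

\section{Estimates on $C_E(n,k+1)$}\label{positive}

\begin{proof}[Proof of Proposition \ref{block}(d)]
Let $V_1,\dots,V_n$ be centred and $(k+1)$-wise independent in $E$. Assume that either $n\le n_0$ or the $V_l$ are $4$-wise independent. By Lemma \ref{trunc}, it suffices to prove that $\|\sum V_l\|_{L_2(E)}\lesssim1$ when
\[
\|V_l\|\le1,\qquad\sum_l\EE\|V_l\|^2\le1 .
\]
If each $G_l$ is a function of $V_l$, we write $\Sigma(G)=\sum_l(G_l-\EE G_l)$. Under either assumption, orthogonality and Lemma \ref{lq} give
\begin{equation}\label{star}
\|\Sigma(G)\|_{L_2(\ell_2)}^2\le\sum_l\EE\|G_l\|_2^2,\qquad\|\Sigma(G)\|_{L_2(\ell_q)}^2\lesssim\sum_l\EE\|G_l\|_q^2 .
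\end{equation}

Put $S_l=\supp PV_l$ and
\[
\nu_a=\sum_l\EE\big(\|V_l\|^2\one_{\{a\in S_l\}}\big),\qquad a\in I.
\]
Then $\sum_a\nu_a\le s$. By Lemma \ref{comb}(b), there is a nonrandom closed set $A$ with $|A|\le(2N+1)s/\delta$ and $\nu_a\le\delta$ for all $a\notin A$. We split $V_l=R_l+U_l+Y_l+W_l$, where
\begin{align*}
R_l&=V_l-PV_l,&Y_l&=\one_{\{\|V_l\|\le\tau\}}\one_{I\setminus A}PV_l,\\
U_l&=\one_APV_l,&W_l&=\one_{\{\|V_l\|>\tau\}}\one_{I\setminus A}PV_l .
\end{align*}
Each piece has $\ell_2$ norm at most $\|V_l\|$. So each of $\Sigma(R)$, $\Sigma(U)$, $\Sigma(Y)$, $\Sigma(W)$ has norm at most $1$ in $L_2(\ell_2)$. Also, $W_l$ is either $0$ or $PV_l-U_l$. Since $A$ is closed, \eqref{L3} and \eqref{norm} therefore give
\begin{equation}\label{pieces}
\gamma\|L_{S_l}U_l\|_q+\gamma\|L_{S_l}W_l\|_q\lesssim\|V_l\| .
\end{equation}
With $Z=\sum_lW_l$, we have
\[
\sum_lV_l=\Sigma(R)+\Sigma(U)+\Sigma(Y)-\EE Z+Z .
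\]
We bound the five terms in $L_2(E)$ separately, using \eqref{norm} each time.

\smallskip\noindent\emph{The term $\Sigma(R)$.} By \eqref{crude}, \eqref{star} and \eqref{tail},
\[
\|\Omega\Sigma(R)\|_{L_2(\ell_q)}\le N\|\Sigma(R)\|_{L_2(\ell_q)}\lesssim1 .
\]

\smallskip\noindent\emph{The term $\Sigma(U)$.} This vector is supported in $A$. By \eqref{approx} and the linearity of $L_A$,
\[
\|\Omega\Sigma(U)\|_q\le7\|\Sigma(U)\|_2+\|\Sigma(L_AU)\|_q .
\]
By \eqref{L2} and \eqref{pieces}, $\gamma\|L_AU_l\|_q\lesssim\|V_l\|$. The required bound now follows from \eqref{star}.

\smallskip\noindent\emph{The term $\Sigma(Y)$.} By \eqref{crude}, it suffices to show that $\|\Sigma(Y)\|_{L_2(\ell_q)}\le1/N$. If $n\le n_0$, then even the norm in $L_2(\ell_2)$ is at most $\tau\sqrt{n_0}\le1/N$.

Otherwise the vectors are $4$-wise independent, and we apply \eqref{four} to $Y_l-\EE Y_l$. Here $\sigma_a=0$ for $a\in A$, and $\sigma_a^2\le\nu_a\le\delta$ for $a\notin A$. Moreover $\sum_a\sigma_a^2\le1$, and all coordinates are bounded by $2\tau$. Thus $\EE\|\Sigma(Y)\|_4^4\le3\delta+4\tau^2\le7\tau^2$, and H\"older's inequality gives
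\[
\|\Sigma(Y)\|_{L_2(\ell_q)}\le\|\Sigma(Y)\|_{L_2(\ell_2)}^{1-\theta}\|\Sigma(Y)\|_{L_2(\ell_4)}^\theta\le(7\tau^2)^{\theta/4}\le1/N .
\]

\smallskip\noindent\emph{The term $\EE Z$.} Its coordinates vanish on $A$, and $|\EE Z(a)|\le\nu_a/\tau$ for $a\notin A$. Hence $\|\EE Z\|_2^2\le\delta s/\tau^2\le N^{-2}$, and $\|\EE Z\|\le2$ by \eqref{crude}. It also follows that $\|Z\|_{L_2(\ell_2)}\le2$.

\smallskip\noindent\emph{The term $Z$.} Let $B_l=\supp W_l$ and $B=\bigcup_lB_l$, and let $D$ be the number of indices $l$ with $\|V_l\|>\tau$. By Markov's inequality,
\[
\sum_l\PP(B_l\neq\emptyset)\le\EE D\le\Lambda,\qquad\sum_l\PP(a\in B_l)\le\Lambda\delta\quad\text{for all }a\in I .
\]
Let $\mathcal G$ be the event that $D\le\Lambda/\eta$ and that every word rich for $B$ meets only one $B_l$. By Lemma \ref{link}, $\PP(\mathcal G^c)\le2\eta$.

On $\mathcal G$ the set $B$ is small. The coordinate of $L_BW_l$ at a word $w$ vanishes unless $w$ is rich for $B$ and meets $B_l$. So on $\mathcal G$ the vectors $L_BW_l$ have disjoint supports. By \eqref{approx}, \eqref{L2} and \eqref{pieces}, on this event
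\[
\gamma\|\Omega Z\|_q\le7\|Z\|_2+\gamma\Big(\sum_l\|L_BW_l\|_q^q\Big)^{1/q}\lesssim\|Z\|_2+\Big(\sum_l\|V_l\|^2\Big)^{1/2}.
\]
The right hand side has $L_2$ norm at most $3$.

Off $\mathcal G$ we use the bound $\|\Omega Z\|_q\le N\|Z\|_2\le ND$. Since $k+1\geq3$, the variable $D$ is a sum of $3$-wise independent indicators, and $\EE D^3\le\Lambda^3+3\Lambda^2+\Lambda\le5\Lambda^3$. By H\"older's inequality and the choice of $\eta$,
\[
\EE\big(\|\Omega Z\|_q^2\,\one_{\mathcal G^c}\big)\le N^2(5\Lambda^3)^{2/3}(2\eta)^{1/3}\lesssim1 .
\]
This completes the proof of Proposition \ref{block}, and with it that of Theorem \ref{main}.
\end{proof}

\section{Comparison with Rademacher sums}

We finish by showing that the freedom in Theorem \ref{main} disappears when the summands are fixed vectors multiplied by signs. Let
\[
R_X(N,k)=\sup\EE\Big\|\frac1N\sum_{i=1}^N\eps_ix_i\Big\|,
\]
where the supremum is over $k$-wise independent uniform signs $\eps_i$ and vectors with $\|x_i\|\le1$.

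\begin{proposition}\label{signs}
For every Banach space $X$ and all $n\ge1$, $k\ge2$, we have $R_X(n^{2k},2)\le2R_X(n,k)$. If $k$ is even, then $R_X(n,k+1)=R_X(n,k)$.
\end{proposition}

\begin{proof}
For the second claim, multiply all the $\eps_i$ by one further independent sign.

For the first, let $N=n^{2k}$ and let $\eps_1,\dots,\eps_N$ be pairwise independent. Choose indices $i_1,\dots,i_n$ independently and uniformly from $[N]$. Given these indices, let $\mu$ be the law of $(\eps_{i_1},\dots,\eps_{i_n})$. For $K\subset[n]$, let $\chi_K$ be the corresponding Walsh function and $c_K=\int\chi_K\,d\mu$. Then $c_K=0$ for $|K|=1$. For $|K|\ge2$, averaging over the indices gives
\[
\EE c_K^2=\EE\Big(\frac1N\sum_i\eps_i\eps_i'\Big)^{|K|}\le\frac1N,
\]
where $\eps'$ is an independent copy of $\eps$. Hence $b=\sum_{2\le|K|\le k}|c_K|$ has mean at most $1$.

Add to $\mu$ the measure with density $b-\sum_{2\le|K|\le k}c_K\chi_K\geq0$ with respect to the uniform measure, and divide by $1+b$. The result is the law of $k$-wise independent uniform signs. Therefore
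\[
\EE_\eps\Big\|\frac1n\sum_{j=1}^n\eps_{i_j}x_{i_j}\Big\|\le(1+b)R_X(n,k).
\]
Now average over the indices and apply Jensen's inequality.
\end{proof}

\begin{remark}
In \cite{N}, a space has pairwise type $p$ if $\EE\|\sum V_i\|^p\le C\sum\EE\|V_i\|^p$ for all centred, pairwise independent $V_i$. Remark 1.14 of that paper asks how this notion is related to type with respect to an orthonormal system. Construct the space $X_2$ of Corollary \ref{lln} with $\omega(n)=\log(en)$. Order the $x_i$ by decreasing norm and apply \eqref{ons} to dyadic blocks. This gives
\[
\Big\|\sum_i\phi_ix_i\Big\|_{L_2(X_2)}\le C_p\Big(\sum_i\|x_i\|^p\Big)^{1/p}
\]
for every $1\le p<2$ and every orthonormal system. Nevertheless, by Corollary \ref{lln}(b), $X_2$ has no pairwise type $p>1$. So these inequalities, even taken all together, do not imply nontrivial pairwise type.
\end{remark}

\begin{thebibliography}{99}

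\bibitem{AGM} N. Alon, O. Goldreich, Y. Mansour, \emph{Almost $k$-wise independence versus $k$-wise independence}, Inform. Process. Lett. \textbf{88} (2003), 107--110.

\bibitem{B} A. Beck, \emph{A convexity condition in Banach spaces and the strong law of large numbers}, Proc. Amer. Math. Soc. \textbf{13} (1962), 329--334.

\bibitem{BP} A. Benedek, R. Panzone, \emph{The spaces $L^p$, with mixed norm}, Duke Math. J. \textbf{28} (1961), 301--324.

\bibitem{En} P. Enflo, \emph{Banach spaces which can be given an equivalent uniformly convex norm}, Israel J. Math. \textbf{13} (1972), 281--288.

\bibitem{ELP} P. Enflo, J. Lindenstrauss, G. Pisier, \emph{On the ``three space problem''}, Math. Scand. \textbf{36} (1975), 199--210.

\bibitem{Et} N. Etemadi, \emph{An elementary proof of the strong law of large numbers}, Z. Wahrsch. Verw. Gebiete \textbf{55} (1981), 119--122.

\bibitem{HP} J. Hoffmann-J{\o}rgensen, G. Pisier, \emph{The law of large numbers and the central limit theorem in Banach spaces}, Ann. Probab. \textbf{4} (1976), 587--599.

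\bibitem{J} R. C. James, \emph{Some self-dual properties of normed linear spaces}, Ann. of Math. Studies \textbf{69} (1972), 159--175.

\bibitem{KP} N. J. Kalton, N. T. Peck, \emph{Twisted sums of sequence spaces and the three space problem}, Trans. Amer. Math. Soc. \textbf{255} (1979), 1--30.

\bibitem{Kw} S. Kwapie\'n, \emph{Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients}, Studia Math. \textbf{44} (1972), 583--595.

\bibitem{L} D. R. Lewis, \emph{Finite dimensional subspaces of $L_p$}, Studia Math. \textbf{63} (1978), 207--212.

\bibitem{N} M. Neri, \emph{Oscillations in the strong law of large numbers for dependent processes on Banach spaces}, arXiv:2612.18519.

\bibitem{PS} B. Pass, S. Spektor, \emph{On Khintchine type inequalities for pairwise independent Rademacher random variables}, arXiv:1412.7859.

\bibitem{PS2} B. Pass, S. Spektor, \emph{On Khintchine type inequalities for $k$-wise independent Rademacher random variables}, arXiv:1708.08775.

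\bibitem{Pi1} G. Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B. Maurey}, S\'eminaire d'Analyse Fonctionnelle 1980--1981, Exp. V, \'Ecole Polytechnique, Palaiseau.

\bibitem{Pi2} G. Pisier, \emph{Complex interpolation between Hilbert, Banach and operator spaces}, Mem. Amer. Math. Soc. \textbf{208} (2010), no. 978.

\bibitem{PSz} T. Pytlik, R. Szwarc, \emph{An analytic family of uniformly bounded representations of free groups}, Acta Math. \textbf{157} (1986), 287--309.

\bibitem{SS} S. Shelah, J. Spencer, \emph{Zero-one laws for sparse random graphs}, J. Amer. Math. Soc. \textbf{1} (1988), 97--115.

\bibitem{Sph} \emph{A super-reflexive Banach space whose unit sphere does not uniformly embed into Hilbert space}, preprint, arXiv:2612.22918.

\end{thebibliography}

\end{document}
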